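\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathfrak X}
\newcommand{\Gs}{\mathcal G}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\z}{\mathbf z}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Db}{\mathbf D}
\newcommand{\Fb}{\mathbf F}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\E}{\mathrm E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\title{Optimality and efficiency of product designs when the variance depends on treatments and covariates}
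\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision of a response in a comparative experiment may vary with the covariates as well as with the treatment. If it varies with the treatment only, product designs are known to be optimal for eigenvalue-based criteria. We study additive models with $m$ factors in which the variance may depend on all of them. Product designs reweighted by the variance function are optimal in all problems of this type if and only if the variance is additive. Ordinary product designs have this property if and only if the variance depends on at most one factor. If the variance is multiplicative in $r$ factors, some product design has efficiency at least $(1-1/r)^{r-1}>1/e$. For arbitrary information functions and arbitrary systems of interest, the bound becomes $1/m$. Both constants are best possible, and both are cases of a single matrix inequality.
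\end{abstract}

\section{Introduction}

In an experiment with treatment and covariate effects, the simplest plan is to use the same treatment proportions at all covariate values. Such product designs are described by few parameters, and they are optimal in many homoscedastic multi-factor models (see \citet{Schwabe}). In practice, however, the variance may change with any of the factors. This is the usual situation for counts and other responses whose variance is tied to the mean.

For variances that depend on the treatment only, $D$-optimal designs were obtained by \citet{Atkinson} for two treatments and by \citet{WangAi} for any number of treatments. \citet[Theorem 1]{Rosa} extended the optimality of product designs to all eigenvalue-based information functions, for systems consisting of treatment contrasts and of linear functions of the covariate effects. Product designs in partially heteroscedastic models were studied earlier by \citet{Grasshoff}, and \citet{RodriguezOrtiz} gave sufficient conditions for their $D$-optimality in heteroscedastic multi-factor models. More recent general results concern the admissibility of multi-factor designs \citep{DetteLiuYue} and the set of all optimal designs \citep{HarmanEA}.

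When several factors affect the variance, product designs need not be optimal. For instance, the $D$-optimal designs of \citet{Russell} for Poisson regression change one factor at a time. We are not aware of an earlier characterization of the variance functions for which the product structure survives, or of a sharp bound on the loss when it does not. We provide both.

In Section \ref{sOpt}, we extend the theorem of \citet{Rosa} to all additive variance functions, for which the product design has to be reweighted by the variance. We also prove that no other variance function admits such a theorem. Section \ref{sEff} contains the main result, Theorem \ref{tMain}. Put
$$c_1=1,\qquad c_n=(1-1/n)^{n-1}\quad(n\ge2),$$
so that $c_2=1/2$, $c_3=4/9$ and $c_n>1/e$ for all $n$. Suppose that the variance is multiplicative in $r$ factors, and that the objective of the experiment links the factors in groups of size at most $b$, in the sense of Section \ref{sModel}. Then some product design has efficiency at least
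\begin{equation}\label{eKappa}
\kappa(b,r)=\frac{c_{\max(b,r)}}{b\,c_b}.
\end{equation}
The bound does not depend on the regression functions, on the numbers of levels or on the range of the variances. The theorem of \citet{Rosa} corresponds to $\kappa(1,1)=1$. The two constants in the abstract are $\kappa(1,r)=c_r$ and $\kappa(m,r)=1/m$. Examples are given in Section \ref{sEx}.

\subsection{Notation}

We write $\mathbf 1$, $\e_j$ and $\I$ for a vector of ones, the $j$th unit vector and an identity matrix. The Loewner order is $\succeq$, and $\mathcal C(\cdot)$ is the column space. The symbols $\E_P$ and $\Cov_P$ denote the mean and the covariance under a distribution $P$, and $\delta_x$ is the point mass at $x$. A function of $x=(x_1,\ldots,x_m)$ is \emph{additive} if it has the form $\sum_j a_j(x_j)$, and \emph{multiplicative} if it has the form $\prod_j a_j(x_j)$ with all $a_j>0$.

\subsection{The model}\label{sModel}

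Let $\X=\X_1\times\cdots\times\X_m$, where $m\ge2$ and each $\X_j$ is a finite set with at least two elements. The observations follow
\begin{equation}\label{eModel}
y(x)=\mu+\sum_{j=1}^m\g_j^T(x_j)\beta_j+\varepsilon(x),\qquad \Var(\varepsilon(x))=\sigma^2v(x),
\end{equation}
with uncorrelated centered errors and a known \emph{variance function} $v>0$. We stack the $\g_j$ into $\g$ and the $\beta_j$ into $\beta$, and we put $\f=(1,\g^T)^T$.

A design $\xi$ is a probability distribution on $\X$. Its moment matrix is $\M(\xi)=\sum_x\xi(x)\f(x)\f^T(x)/v(x)$. Eliminating $\mu$ gives the matrix $\Cb(\xi)$, the Schur complement of the first diagonal element of $\M(\xi)$.

Let $\K^T\beta$ be the system of interest, where $\K$ has full column rank $s\ge1$. For $\Cb\succeq0$, define the symmetric matrix $\N[\Cb]$ by
\begin{equation}\label{eInfo}
\z^T\N[\Cb]\z=\min\{\beta^T\Cb\beta:\ \K^T\beta=\z\}.
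\end{equation}
The map $\Cb\mapsto\N[\Cb]$ is isotonic, concave and positively homogeneous. Its value is positive definite if and only if $\mathcal C(\K)\subseteq\mathcal C(\Cb)$, and then it equals $(\K^T\Cb^-\K)^{-1}$ \citep[Chapter 3]{puk}. The information matrix of $\xi$ is $\N(\xi)=\N[\Cb(\xi)]$, and $\xi$ is \emph{feasible} if $\N(\xi)$ is positive definite.

The criterion $\Phi$ is an information function \citep[Chapter 5]{puk}; in particular, it is concave, positively homogeneous and isotonic. An optimal design maximizes $\Phi(\N(\xi))$ over the feasible designs. The efficiency of $\xi$ is the ratio of $\Phi(\N(\xi))$ to the supremum of these values. Kiefer's criteria are $\Phi_p(\N)=(\tr(\N^p)/s)^{1/p}$, $p\in[-\infty,0]$, with the limiting cases $\Phi_0=\det^{1/s}$ ($D$-optimality) and $\Phi_{-\infty}$, the smallest eigenvalue ($E$-optimality). They satisfy $\Phi_p\le\Phi_0$.

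A \emph{problem} is a choice of $\g_1,\ldots,\g_m$, $\K$ and $\Phi$ for which a feasible design exists. Let $\Gs$ be a partition of $\{1,\ldots,m\}$ into groups. We say that the problem \emph{splits over} $\Gs$ if
\begin{itemize}
\item $\K=\diag(\K_G:G\in\Gs)$, where the rows of $\K_G$ belong to the $\beta_j$ with $j\in G$, and $\K_G$ has $s_G\ge0$ columns;
\item $\Phi(\Db\N\Db)=\Phi(\N)$ for all $\N$ and all $\Db=\diag(\pm\I_{s_G}:G\in\Gs)$.
\end{itemize}
A problem has \emph{order} $b$ if it splits over a partition whose groups have at most $b$ elements. The second condition holds for every eigenvalue-based criterion. It also holds for criteria based on the diagonal of $\N^{-1}$, such as $MV$-optimality. Every problem has order $m$.

The setting of \citet{Rosa} is obtained for $m=2$, $x=(i,k)$, $\g_1(i)=\e_i$ and $v(i,k)=1/\lambda_i$. All the problems considered there have order 1.

\subsection{Precision distributions and their marginals}

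The \emph{precision distribution} of $\xi$ is the probability distribution $P_\xi$ proportional to $\xi(x)/v(x)$. Every distribution $P$ on $\X$ is the precision distribution of exactly one design, namely $\xi=vP/\E_Pv$, and
\begin{equation}\label{eP}
\M(\xi)=\frac{\E_P\f\f^T}{\E_Pv},\qquad \Cb(\xi)=\frac{\Cov_P(\g)}{\E_Pv}.
\end{equation}
This is the classical exchange between unequal variances and unequal costs (cf.\ \citet{Elfving}).

A \emph{product design} has the form $\pi(x)=\prod_j\pi_j(x_j)$. We call $\xi$ an \emph{adjusted product design} if $P_\xi=q_1\otimes\cdots\otimes q_m$ for some distributions $q_j$, that is, if
$$\xi(x)\propto v(x)\,q_1(x_1)\cdots q_m(x_m).$$
By \eqref{eP}, the matrix $\Cb(\xi)$ of such a design is block diagonal, with one block for each factor. If $v$ is multiplicative, the two classes of designs coincide.

For a group $G$, let $\Cb_G$ be the principal submatrix of $\Cb$ belonging to the $\beta_j$, $j\in G$. Let $\M_G$ be the principal submatrix of $\M$ belonging to these parameters and $\mu$. Then $\Cb_G$ is obtained from $\M_G$ by eliminating $\mu$.

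\section{Optimal product designs}\label{sOpt}

The first lemma reduces the comparison of two designs to a comparison of diagonal blocks. The idea of changing signs comes from \citet[Lemma 3.1]{Schwabe}, and it is also used by \citet{Rosa}.

\begin{lemma}\label{lSign}
Let the problem split over $\Gs$, let $\xi$ be feasible and let $\kappa>0$. If an adjusted product design $\xi'$ satisfies $\Cb_G(\xi')\succeq\kappa\,\Cb_G(\xi)$ for all $G\in\Gs$, then $\xi'$ is feasible and $\Phi(\N(\xi'))\ge\kappa\,\Phi(\N(\xi))$.
\end{lemma}

\begin{proof}
Give the groups independent uniform random signs. Let $\Fb$ and $\Db$ be the diagonal matrices that apply these signs to $\beta$ and to $\K^T\beta$, respectively. Since $\K^T\Fb=\Db\K^T$, formula \eqref{eInfo} gives $\N[\Fb\Cb(\xi)\Fb]=\Db\N(\xi)\Db$. The mean of $\Fb\Cb(\xi)\Fb$ is $\diag(\Cb_G(\xi):G\in\Gs)$, and $\Cb(\xi')$ is block diagonal. Therefore
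$$\N(\xi')\succeq\kappa\,\N[\E(\Fb\Cb(\xi)\Fb)]\succeq\kappa\,\E(\Db\N(\xi)\Db).$$
The last matrix is positive definite. The inequality for $\Phi$ follows from its isotonicity, homogeneity, concavity and invariance.
\end{proof}

For a design $\xi$, let $\xi^\circ$ be the adjusted product design whose precision distribution is the product of the marginals of $P_\xi$.

\begin{theorem}\label{tAdd}
Let $v$ be additive. In every problem of order 1 and for every feasible $\xi$, the design $\xi^\circ$ is feasible and $\Phi(\N(\xi^\circ))\ge\Phi(\N(\xi))$. In particular, if $\xi$ is optimal, then so is $\xi^\circ$.
\end{theorem}

\begin{proof}
Both $\E_Pv$ and $\Cov_P(\g_j)$ depend only on the marginals of $P$. By \eqref{eP}, the matrices $\Cb(\xi^\circ)$ and $\Cb(\xi)$ have the same diagonal blocks, so Lemma \ref{lSign} applies with $\kappa=1$.
\end{proof}

If $v$ depends on one factor only, then $\xi^\circ$ is an ordinary product design, and we recover Theorem 1 of \citet{Rosa}. Even in that case $\xi^\circ$ need not be the product of the marginals of $\xi$; see Example \ref{exMarg}. The next theorem shows that neither assumption on $v$ can be weakened.

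\begin{theorem}\label{tChar}
Fix $\X$ and $v$, and consider the problems of order 1 that have an optimal design.

(i) All of them have an optimal adjusted product design if and only if $v$ is additive.

(ii) All of them have an optimal product design if and only if $v$ depends on at most one factor.

The conditions remain necessary if only the $D$- and $E$-criteria are considered.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{tAdd}. For necessity, let $\g_j$ consist of the indicators of all levels of factor $j$ but one, and let $\K$ be block diagonal and nonsingular. Every function of $x_j$ is then an affine function of $\g_j$, and $\E_P\g$ determines the marginals of $P$. A design is feasible if and only if its matrix $\Cb$ is positive definite, and $D$- and $E$-optimal designs exist by compactness. A feasible design uses every level of every factor. Hence feasible product designs and feasible adjusted product designs are supported on all of $\X$.

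Let $\xi$ be a $D$-optimal design with full support, and put $P=P_\xi$ and $\bar\g=\E_P\g$. Then $P$ is an interior maximizer of $\log\det\Cov_P(\g)-s\log\E_Pv$. In the direction $\delta_x-P$, the derivative of the covariance is $(\g(x)-\bar\g)(\g(x)-\bar\g)^T-\Cov_P(\g)$, and that of $\E_Pv$ is $v(x)-\E_Pv$. Stationarity therefore gives
\begin{equation}\label{eQuad}
v(x)=(\g(x)-\bar\g)^T\Hb(\g(x)-\bar\g)\quad(x\in\X),\qquad \Hb=\Cb^{-1}(\xi)/s.
\end{equation}
If $\Cb(\xi)$ is block diagonal, then \eqref{eQuad} shows that $v$ is additive. This proves (i).

For (ii), take $\xi$ to be a $D$-optimal product design. We first show that $\Cb(\xi)$ is again block diagonal. Averaging \eqref{eQuad} over a distribution $R$ gives
$$\E_Rv=\tr(\Hb\,\Cov_R(\g))+(\E_R\g-\bar\g)^T\Hb(\E_R\g-\bar\g).$$
Thus every design $\eta$ satisfies
\begin{equation}\label{eTrace}
\tr(\Hb\Cb(\eta))\le1,
\end{equation}
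with equality if and only if $P_\eta$ has the same marginals as $P$. In particular, equality holds for $\xi^\circ$.

Now choose $\K=\Cb(\xi^\circ)^{1/2}$, which is block diagonal and nonsingular, and let $\pi$ be an $E$-optimal product design for this $\K$. Since $\N(\xi^\circ)=\I$, we have $\N(\pi)\succeq\I$, that is, $\Cb(\pi)\succeq\Cb(\xi^\circ)$. As $\Hb$ is positive definite, \eqref{eTrace} forces $\Cb(\pi)=\Cb(\xi^\circ)$, and $P_\pi$ has the same marginals as $P$. The function $\log P-\log P_\pi$ is additive, because it differs from $\log\xi-\log\pi$ by a constant. As in the uniqueness argument for log-linear models (cf.\ \citet{Birch}), it follows that
$$\sum_x(P(x)-P_\pi(x))(\log P(x)-\log P_\pi(x))=0.$$
All terms are nonnegative, so $P=P_\pi$. Hence $\Cb(\xi)=\Cb(\xi^\circ)$ is block diagonal, and $v=\sum_ja_j(x_j)$ by \eqref{eQuad}.

It remains to show that at most one $a_j$ is nonconstant. Writing $\xi=\prod_j\xi_j$, we have
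$$P(x)\propto\frac{\xi(x)}{v(x)}=\int_0^\infty\prod_j\xi_j(x_j)e^{-ta_j(x_j)}\,dt.$$
Thus $P$ is generated by drawing $t$ from a positive density on $(0,\infty)$, and then drawing the $x_j$ independently with probabilities proportional to $\xi_je^{-ta_j}$. The bounded function $h_j(t)=\E(a_j\mid t)$ has derivative $-\Var(a_j\mid t)$. It is therefore strictly decreasing if $a_j$ is nonconstant. If $a_j$ and $a_l$ are nonconstant for some $j\ne l$, and $t'$ is an independent copy of $t$, then
$$\Cov_P(a_j,a_l)=\tfrac12\E\big[(h_j(t)-h_j(t'))(h_l(t)-h_l(t'))\big]>0.$$
This is impossible, because $\Cov_P(\g)$ is block diagonal.
\end{proof}

\section{Efficient product designs}\label{sEff}

By Theorem \ref{tChar}, a variance function that is multiplicative in two or more factors causes a loss in some problems. To bound this loss, we reweight the precision distribution separately for each factor before taking its marginals. The following lemma supplies the weights.

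\begin{lemma}\label{lWeights}
Let $1\le b\le n$, and let $a_1,\ldots,a_n$ be positive random variables on a finite probability space. There exist positive random variables $\rho_1,\ldots,\rho_n$ and a number $T>0$ such that

(a) $\sum_{j\in J}1/\rho_j\le1$ pointwise, for every $J\subseteq\{1,\ldots,n\}$ with $|J|\le b$;

(b) $\E\rho_j=T$ for all $j$;

(c) $\prod_{j=1}^n\E(\rho_ja_j)\le L\,T^{n-1}\,\E\prod_{j=1}^na_j$, where $L=bc_b/c_n$.
\end{lemma}

\begin{proof}
For $n=1$, take $\rho_1=T=1$. Let $n\ge2$. For $t$ in the probability simplex of $\mathbb R^n$, consider the positive random variable
$$S_t=\max_{|J|=b}\sum_{j\in J}t_ja_j.$$
The map that sends $t$ to the vector $(\E(S_t/a_j))_{j\le n}$, normalized to sum to one, is continuous on the simplex and has positive coordinates. By Brouwer's theorem, it has a fixed point $t$. Writing $S=S_t$, we have $t_j>0$ and $\E(S/a_j)=Tt_j$ for all $j$ and some $T>0$. Put
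$$\rho_j=\frac{S}{t_ja_j},\qquad \bar\rho=\frac1n\sum_{j=1}^n\rho_j.$$
Then (a) and (b) hold, and $\E\bar\rho=T$.

We claim that, pointwise,
\begin{equation}\label{ePoint}
\prod_{j=1}^n\rho_j\le L\,\bar\rho^{\,n-1}.
\end{equation}
Fix a sample point and a set $J$ that attains the maximum in $S$ there. Then $\sum_{j\in J}1/\rho_j=1$. Let $R=\sum_{j\in J}\rho_j$. Maclaurin's inequality \citep{HLP} says that the mean of the $b$ products of $b-1$ out of $b$ positive numbers is at most the $(b-1)$th power of the mean of these numbers. For $b\ge2$, it gives
$$\prod_{j\in J}\rho_j=\sum_{j\in J}\ \prod_{l\in J\setminus\{j\}}\rho_l\le b\Big(\frac Rb\Big)^{b-1}=bc_b\Big(\frac R{b-1}\Big)^{b-1}.$$
For $b=1$, the product over $J$ equals $1=bc_b$. Consider the $n-1$ numbers consisting of the $\rho_j$, $j\notin J$, and of $b-1$ copies of $R/(b-1)$ (none if $b=1$). Their sum is at most $n\bar\rho$. By the inequality of arithmetic and geometric means, their product is at most $(n\bar\rho/(n-1))^{n-1}=\bar\rho^{\,n-1}/c_n$. This proves \eqref{ePoint}.

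Since $S^n=\prod_j\rho_jt_ja_j$, inequality \eqref{ePoint} yields
$$S\le\Big(L\prod_jt_ja_j\Big)^{1/n}\bar\rho^{\,(n-1)/n}.$$
By H\"older's inequality,
$$(\E S)^n\le L\Big(\prod_jt_j\Big)\Big(\E\prod_ja_j\Big)T^{n-1}.$$
This is (c), because $\E(\rho_ja_j)=\E S/t_j$.
\end{proof}

\begin{theorem}\label{tMain}
Let $1\le b,r\le m$. Let $v$ be multiplicative and depend on at most $r$ factors, and let $\Gs$ be a partition into groups of at most $b$ factors. For every design $\xi$, there is a product design $\pi$, depending only on $\xi$, $v$, $\Gs$, $b$ and $r$, such that
\begin{equation}\label{eMain}
\M_G(\pi)\succeq\kappa(b,r)\,\M_G(\xi)\qquad\text{for all }G\in\Gs,
\end{equation}
where $\kappa(b,r)$ is given by \eqref{eKappa}. In every problem that splits over $\Gs$ and in which $\xi$ is feasible, $\pi$ is feasible and
$$\Phi(\N(\pi))\ge\kappa(b,r)\,\Phi(\N(\xi)).$$
In particular:

(i) in every problem of order 1 that has an optimal design, some product design has efficiency at least $c_r>1/e$;

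(ii) for every design $\xi$, some product design satisfies $\M(\pi)\succeq\M(\xi)/m$.
\end{theorem}

\begin{proof}
Put $n=\max(b,r)$, $\kappa=\kappa(b,r)$ and $P=P_\xi$. Number the factors so that $v=\prod_{j\le n}a_j(x_j)$. Apply Lemma \ref{lWeights} to $a_1,\ldots,a_n$ on $(\X,P)$; here $L=1/\kappa$.

We also need weights for the factors $j>n$. Since $|G|\le n$, each group $G$ admits an injection $\iota_G:G\to\{1,\ldots,n\}$ that fixes the elements of $G\cap\{1,\ldots,n\}$. For $j\in G$ with $j>n$, put $\rho_j=\rho_{\iota_G(j)}$. Then
$$\E_P\rho_j=T\quad(j\le m),\qquad \sum_{j\in G}1/\rho_j\le1\quad(G\in\Gs).$$
Define probability distributions on the $\X_j$ by
$$q_j(k)=\frac1T\sum_{x:\,x_j=k}\rho_j(x)P(x).$$
Let $Q=q_1\otimes\cdots\otimes q_m$, and let $\pi$ be the design with $P_\pi=Q$. It is a product design, because $v$ is multiplicative. By Lemma \ref{lWeights}(c),
\begin{equation}\label{eCost}
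\E_Qv=\prod_{j\le n}\frac{\E_P(\rho_ja_j)}T\le\frac{\E_Pv}{\kappa T}.
\end{equation}

Fix $G\in\Gs$ and a function $\varphi=\mu+\sum_{j\in G}\g_j^T\beta_j$. By moving constants between the terms, we can write $\varphi=\sum_{j\in G}\varphi_j(x_j)$ with $\E_Q\varphi_j\ne0$ for at most one $j$. Independence under $Q$ then gives $\E_Q\varphi^2=\sum_{j\in G}\E_Q\varphi_j^2$. By the Cauchy--Schwarz inequality,
$$\varphi^2\le\Big(\sum_{j\in G}\frac1{\rho_j}\Big)\sum_{j\in G}\rho_j\varphi_j^2\le\sum_{j\in G}\rho_j\varphi_j^2.$$
Hence $\E_P\varphi^2\le T\sum_{j\in G}\E_Q\varphi_j^2=T\,\E_Q\varphi^2$. Together with \eqref{eCost}, this gives
$$\frac{\E_Q\varphi^2}{\E_Qv}\ge\kappa\,\frac{\E_P\varphi^2}{\E_Pv},$$
which is \eqref{eMain} by \eqref{eP}. Minimizing both sides over $\mu$ yields $\Cb_G(\pi)\succeq\kappa\,\Cb_G(\xi)$, and Lemma \ref{lSign} gives the statement about $\Phi$. Parts (i) and (ii) correspond to the partition into single factors and to the partition with one group.
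\end{proof}

For a treatment and one set of covariates with variances $v(i,k)=a_1(i)a_2(k)$, every design is thus matched by a product design up to a factor of $1/2$ in the Loewner order. The next proposition shows that the constants in (i) and (ii) are best possible for all $r$ and $m$.

\begin{proposition}\label{pSharp}
Let $p\in[-\infty,0]$. If $b\le2$, if $r\le b$, or if $b$ divides $r$, then the efficiency bound $\kappa(b,r)$ for problems of order $b$ cannot be increased, even for $\Phi=\Phi_p$.
\end{proposition}

\begin{proof}
The case $b=r=1$ is trivial. Otherwise, suppose first that $r\le b$ or that $b$ divides $r$. Take $m=\max(b,r)$ factors, divided into $s=m/b$ groups of size $b$. Let $\X_j=\{-1,0,1\}$, $\g_j(x_j)=x_j$ and $v(x)=\prod_ja^{|x_j|}$, where $a\ge1$. The functions of interest are the $s$ sums $\sum_{j\in G}\beta_j$, so the columns of $\K$ are the indicator vectors $\mathbf 1_G$ of the groups. The uniform design $\xi$ on the $2s$ points $\pm\mathbf 1_G$ has $\Cb(\xi)=\K\K^T/(sa^b)$, and so $\N(\xi)=\I/(sa^b)$.

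Let $\pi$ be a feasible product design, and put $y_j=1-\pi_j(0)$ and $\gamma=1-1/a$. Then $\Cb(\pi)=\diag(d_1,\ldots,d_m)$, where
$$0<d_j\le\sum_x\frac{\pi(x)x_j^2}{v(x)}=\frac{y_j}a\prod_{l\ne j}(1-\gamma y_l).$$
The matrix $\N(\pi)$ is diagonal, with entries $(\sum_{j\in G}d_j^{-1})^{-1}\le b^{-1}\prod_{j\in G}d_j^{1/b}$. Therefore
$$\Phi_p(\N(\pi))\le\Phi_0(\N(\pi))\le\frac1{ab}\prod_{j=1}^m\big(y_j(1-\gamma y_j)^{m-1}\big)^{1/m}.$$

If $r\le b$, take $a=1$. Then $v$ is constant, $\N(\xi)=1$, and the efficiency of $\pi$ is at most $1/b=\kappa(b,r)$.

If $b$ divides $r$, then $m=r$, and we take $a>1$. Since $z(1-z)^{r-1}\le c_r/r$ on $[0,1]$,
\begin{equation}\label{eUpper}
\Phi_p(\N(\pi))\le\frac{c_r}{(a-1)\,b\,r}.
\end{equation}
The efficiency of $\pi$ is thus at most $a^bc_r/((a-1)b^2)$. For $b=1$, this tends to $c_r$ as $a\to\infty$. For $b\ge2$ and $a=b/(b-1)$, it equals $c_r/(bc_b)$.

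Finally, for $b=2$ and $r\ge2$, we have $\kappa(2,r)=\kappa(1,r)$, and every problem of order 1 has order 2.
\end{proof}

For problems of order 1, the constant $c_r$ persists for all variance functions that lie between the additive and the multiplicative form.

\begin{theorem}\label{tBetween}
For $j=1,\ldots,r$, let $u_j\ge0$ be a function on $\X_j$ that vanishes at some level $o_j$. Suppose that, for some $v_0>0$,
\begin{equation}\label{eBetween}
1+\sum_{j\le r}u_j(x_j)\le\frac{v(x)}{v_0}\le\prod_{j\le r}(1+u_j(x_j))\qquad(x\in\X).
\end{equation}
In every problem of order 1 and for every feasible $\xi$, there is a feasible adjusted product design $\xi'$ with $\Phi(\N(\xi'))\ge c_r\Phi(\N(\xi))$. The constant is best possible over this class of variance functions.
\end{theorem}

\begin{proof}
Let $P=P_\xi$ have marginals $P_j$. Put $U=\sum_{j\le r}\E_Pu_j$ and $h=r/(r+(r-1)U)$, so that $0<h\le1$ and $1+hU/r=h(1+U)$. Let $q_j=hP_j+(1-h)\delta_{o_j}$ for $j\le r$, and $q_j=P_j$ for $j>r$. Let $\xi'$ have the precision distribution $Q=\bigotimes_jq_j$.

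Then $\Cov_Q(\g_j)\succeq h\,\Cov_P(\g_j)$ for all $j$, and $\E_Pv\ge v_0(1+U)$. Moreover,
$$\E_Qv\le v_0\prod_{j\le r}(1+h\,\E_Pu_j)\le v_0(1+hU/r)^r=v_0\big(h(1+U)\big)^r.$$
By \eqref{eP}, $\Cb_{\{j\}}(\xi')\succeq(h(1+U))^{1-r}\Cb_{\{j\}}(\xi)$. The scalar equals $1$ if $r=1$. If $r\ge2$, it is at least $c_r$, because $h(1+U)\le r/(r-1)$. Now apply Lemma \ref{lSign}. Sharpness follows from Proposition \ref{pSharp}, since a multiplicative $v$ satisfies \eqref{eBetween} with $u_j=a_j/\min a_j-1$.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Theorem \ref{tMain}(ii) concerns the full moment matrix. It therefore covers systems that involve $\mu$, and criteria based on prediction variances.

\item Theorem \ref{tAdd} reduces the number of unknowns from $\prod_j|\X_j|$ to $\sum_j|\X_j|$. Let $v=\sum_ja_j$ and $\nu_j=q_j/\E_Qv$, where $Q=\bigotimes_jq_j$. The $j$th block of $\Cb$ is the Schur complement of the moment matrix of $(1,\g_j^T)^T$ under $\nu_j$, so the criterion is concave in $(\nu_1,\ldots,\nu_m)$. The constraints are linear: the $\nu_j$ are nonnegative, they have equal total masses, and $\sum_j\sum_ka_j(k)\nu_j(k)=1$.

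\item Rank-deficient systems, with criteria based on the positive eigenvalues, are covered as well. It suffices to replace each $\K_G$ by a matrix of full column rank with the same product $\K_G\K_G^T$. This preserves the positive eigenvalues of $\K^T\Cb^-\K$.
\end{itemize}

\section{Examples}\label{sEx}

\begin{example}\label{exAdd}
Let $\X=\{0,1\}^m$, $\g(x)=x$, $\K=\I$ and $v(x)=1+u\sum_jx_j$ with $u>0$. An adjusted product design with $q_j(1)=p_j$ has
$$\N=\diag\big(p_j(1-p_j)\big)\Big/\Big(1+u\sum_jp_j\Big).$$
Averaging over permutations of the eigenvalues shows that $\Phi(\N)\le\Phi(\I)\tr(\N)/m$ for every eigenvalue-based $\Phi$. Furthermore, $\tr(\N)/m\le\bar p(1-\bar p)/(1+mu\bar p)$, where $\bar p$ is the mean of the $p_j$. Both bounds are attained when the $p_j$ are equal. Maximizing over $\bar p$ and using Theorem \ref{tAdd}, we find that
$$p_1=\cdots=p_m=\frac1{1+\sqrt{1+mu}}$$
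gives a design that is optimal for all eigenvalue-based criteria.

For two treatments, one binary covariate and $u=4$, this design has the weights $3/16$, $5/16$, $5/16$, $3/16$ at $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$, and $\N=\I/16$. Its treatment proportions depend on the covariate.
\end{example}

\begin{example}\label{exMarg}
Take two treatments with variances $1/2$ and $1$, and a linear effect of a covariate $z\in\{-1,0,1\}$. Let $\xi$ give weight $1/4$ to the first treatment at each of $z=\pm1$, and weight $1/2$ to the second treatment at $z=0$. For the treatment difference and the slope, $\N(\xi)=\N(\xi^\circ)=\diag(1/3,1)$. The product of the marginals of $\xi$ has the smaller information matrix $\diag(1/3,3/4)$.

Hence Lemma 1 in the July 2019 version of \citet{Rosa}, which asserts that the product of the marginals is never worse, does not hold as stated. Theorem \ref{tAdd} gives the correct form of that lemma and confirms the theorem derived from it.
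\end{example}

\begin{example}\label{exGLM}
In a generalized linear model with an additive predictor $\eta(x)$, the Fisher information at a fixed parameter value is proportional to $\M(\xi)$, with $v=V(\eta)$ for a function $V$ determined by the model.

For Poisson responses with the identity link, $V(\eta)=\eta$, and Theorem \ref{tAdd} applies. With the log link, $V(\eta)=e^{-\eta}$, and Theorem \ref{tMain} applies.

For gamma responses with the identity or the inverse link, $V(\eta)=\eta^2$ with $\eta>0$, and Theorem \ref{tBetween} applies. Indeed, let $V$ be any positive, increasing, convex and log-concave function on an interval containing the values of $\eta$. Write $\eta=\eta_0+\sum_jt_j(x_j)$ with $\min t_j=0$, and put $v_0=V(\eta_0)$ and $u_j=V(\eta_0+t_j)/v_0-1$. Convexity gives the first inequality in \eqref{eBetween}, and log-concavity gives the second.

The constant $c_r$ is already sharp for log-linear Poisson regression on $\{0,1\}^r$, with $v(x)=a^{\sum_jx_j}$, $a>1$ and $\K=\I$. The design with weight $w=1/(1+\sqrt a)$ at the origin and weight $(1-w)/r$ at each $\e_j$ has
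$$\N^{-1}=\frac{ra}{1-w}\I+\frac1w\mathbf 1\mathbf 1^T.$$
The largest eigenvalue of this matrix is $r(1+\sqrt a)^2$. By \eqref{eUpper} with $b=1$, every product design has $\Phi_p$-efficiency at most $c_r(\sqrt a+1)/(\sqrt a-1)$, which tends to $c_r$ as $a\to\infty$. Thus the bound $1/2$ is approached with two treatments and one binary covariate.
\end{example}

\begin{example}\label{exGeneral}
Without an assumption on $v$, there is no positive bound independent of the numbers of levels. Take $d\ge2$ treatments and $2d$ covariate levels $(k,\pm)$, with $\g_2(k,\pm)=\pm\e_k$. Let the variance of treatment $i$ at $(k,\pm)$ be $1$ if $i=k$, and $a>1$ otherwise. Consider $E$-optimality for $\beta_2$. The uniform design on the points with $i=k$ has $\N=\I/d$.

A product design with treatment weights $w_i$ and total weight $\alpha_k$ on the two levels $(k,\pm)$ has $\N_{kk}\le\alpha_k(w_k+1/a)$. The geometric mean of these bounds is at most $(1/d)(1/d+1/a)$, so the efficiency is at most $1/d+1/a$.

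For a feasible adjusted product design with precision distribution $Q$, let $p_k$ be the total mass that $q_2$ gives to $(k,\pm)$. Then $\N_{kk}\le p_k/\E_Qv$ and $\E_Qv\ge a(1-\max_kp_k)\ge a\min_kp_k$. Its efficiency is therefore at most $d/a$.
\end{example}

\section{Discussion}

A variance function that depends on one factor is both additive and multiplicative, and the two properties play different roles. Additivity makes it harmless to replace the precision distribution by the product of its marginals. Multiplicativity turns a product of precision distributions into a product design. Theorems \ref{tAdd} and \ref{tMain} describe what remains when only one of these properties holds.

The general question of how much is lost by imposing independence is studied in stochastic optimization as the price of correlations \citep{Agrawal}, where the marginals are held fixed. Our proofs depend on changing the marginals. Note also that the constant $1/m$ in Theorem \ref{tMain}(ii) is already attained in a homoscedastic model. For arbitrary objectives, multiplicative heteroscedasticity of any strength therefore leaves the worst case unchanged.

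Two limitations should be mentioned. We have not determined whether $\kappa(b,r)$ is sharp when $3\le b<r$ and $b$ does not divide $r$. Furthermore, our constructions may change the distribution of the covariates, so they do not apply if that distribution is prescribed. Example \ref{exMarg} indicates that this constrained problem behaves differently even when the variance depends on the treatment alone.

\end{document}
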